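# DPSW-Trim: A Short Proof of the DPSW-Sketch Guarantees for Private Frequency Estimation over Sliding Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many stream applications must report statistics on their last $w$ items without storing them all and without exposing any one of them. Wang, Wang, and Chen stated a theorem giving differentially private frequency and heavy-hitter queries in this setting, with time and space sublinear in $w$. Their proof combines smooth histograms, private count-min sketches, and concentrated differential privacy. We prove all four guarantees of that theorem, for all parameter values, with a simpler structure that uses none of these tools. It counts each substream of about $\sqrt w$ items exactly, adds noise, and subtracts a fixed amount from every count. Privacy follows from one likelihood ratio and accuracy from one union bound, with no outside theorem. The result also has pure differential privacy and smaller time and space bounds. An appendix analyzes the original structure directly and shows that it meets the stated guarantees on only part of the parameter range.

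## 1 Introduction

Search logs, location traces, and network records arrive as streams, and usually only their recent part is of interest. The sliding window model [6] formalizes this by restricting every query to the last $w$ items. Two basic queries ask how often a given item occurs (its *frequency*) and which items occur often (the *heavy hitters*). When the items describe people, the whole sequence of answers should satisfy differential privacy (DP) [7, 8].

Wang, Wang, and Chen [16] addressed both queries with DPSW-Sketch. It cuts the stream into substreams of length $\lceil\sqrt w\rceil$ and places smooth-histogram checkpoints [3] in each. It then builds private count-min sketches [4, 17] at the checkpoints and divides the privacy budget geometrically among them. Their main theorem, restated as (G1)–(G4) in Section 3, bounds the privacy loss, error, space, and time. Its proof passes through each of these layers.

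**Our Contributions.** We observe that the space allowed by the theorem is enough to hold the *exact* histogram of one substream. We can therefore add noise first and compress afterward. An exact histogram has sensitivity 2, and compressing a private histogram costs no privacy. For compression, it suffices to subtract a fixed amount from each count and drop the entries that are no longer positive. A single two-sided inequality shows that the result is both sparse and accurate. We call this structure DPSW-Trim. Our results are as follows.

- We prove (G1)–(G4) from first principles for DPSW-Trim, with no restriction on the parameters (Theorem 4.4). The bounds hold with $\delta=0$, and every time and space bound is smaller than the original one.
- We explain why the structure has to change. For DPSW-Sketch itself, Appendix A proves the guarantees directly under explicit conditions and gives two counterexamples to the unrestricted statement. The main proof does not use the appendix.

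## 2 Related Work

Golab et al. [10] find frequent items in a sliding window, without privacy, by keeping a short list of top counts for each substream. Making a histogram sparse by lowering all counts by a common amount goes back to Misra and Gries [14]. Our structure uses both ideas.

For static data, we use the geometric mechanism [9], the integer version of the Laplace mechanism [7]. Cormode et al. [5] showed how to sample a thresholded noisy histogram without visiting the entire domain, and our sampling step is a sequential form of their technique. Finite-precision algorithms for private sparse histograms appear in [1, 12].

The closest private streaming work is by Chan et al. [2a], who arrange noisy Misra–Gries summaries of substreams in a binary tree. They compress before adding noise, so they must analyze the sensitivity of the summary. Lebeda and Tětek [13] later refined that analysis. Other private sliding-window algorithms are given in [2b, 11, 15]. In particular, Huang et al. [11] use CountSketch to obtain, with pure DP, a better trade-off between space and error than the one studied here, up to polylogarithmic factors. We claim no improvement on that trade-off and no novelty for the individual ingredients. Our contribution is the short proof that results from combining them in this order.

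## 3 Preliminaries

Let $S=[s_1,\dots,s_n]$ be a stream over the domain $[m]=\{1,\dots,m\}$. The window $W_t$ consists of the items in positions $\max(t-w+1,1),\dots,t$, and $f_{e,t}$ counts the occurrences of $e$ in $W_t$.

**Privacy Definition.** Two streams are *neighbors* if they differ in one position. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal M(S)\in O]\le \exp(\varepsilon)\Pr[\mathcal M(S')\in O]+\delta$$
for all neighbors $S,S'$ and all events $O$. It is $\varepsilon$-DP if this holds with $\delta=0$. As in [16], the adversary sees the answers to any number of queries at all times, but not the internal state.

**Geometric Noise.** A geometric variable with parameter $p$ takes each value $v\ge1$ with probability $p(1-p)^{v-1}$. Put $q=\exp(-\varepsilon/2)$. Our noise $Z$ is the difference of two independent geometric variables with parameter $1-q$. For integers $z$ and $T\ge0$,
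$$\Pr[Z=z]=\frac{1-q}{1+q}\,q^{|z|},\qquad \Pr[|Z|>T]=\frac{2q^{T+1}}{1+q}\le 2q^{T+1}.\tag{1}$$

**Problem Formulation.** The following definitions are those of [16]. Both refer to a fixed stream and a fixed time $t$.

**Definition 3.1.** An estimate $\widehat f_{e,t}$ is a *$(\xi,\eta)$-approximate frequency* if $|\widehat f_{e,t}-f_{e,t}|\le\xi$ with probability at least $1-\eta$.

**Definition 3.2.** A set $\widehat{\mathcal H}_{\gamma,t}$ is a *$(\xi,\eta)$-approximate set of $\gamma$-heavy hitters* if it contains each item with $f_{e,t}\ge\gamma w+\xi$ and omits each item with $f_{e,t}<\gamma w/2-\xi$, in each case with probability at least $1-\eta$.

Given $w$, $\varepsilon>0$, and $\zeta,\eta,\delta\in(0,1)$, write
$$\Lambda=\log\frac{wm}{\eta},\qquad E=\frac{\sqrt{w\log(1/\delta)}}{\varepsilon}\log\frac{wm}{\zeta\eta}.$$
The main theorem of [16] states four guarantees:

- **(G1)** The structure is $(\varepsilon,\delta)$-DP.
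- **(G2)** Frequencies are $(O(\zeta w+E),\eta)$-approximate.
- **(G3)** Heavy hitters are $(O(\zeta\sqrt w+E),\eta)$-approximate for every $\gamma\ge4\zeta$.
- **(G4)** The space is $O(\zeta^{-1}\sqrt w\,\Lambda\log w)$ and the amortized update time is $O(\Lambda\log w)$. Frequency queries take $O(\sqrt w\,\Lambda)$ time and heavy-hitter queries take $O(m\sqrt w\,\Lambda)$ time.

Logarithms in asymptotic bounds are taken to be at least 1. As in [16], space is counted in words, and arithmetic operations and noise draws have unit cost. A geometric draw is $\lceil\ln U/\ln(1-p)\rceil$ for $U$ uniform in $(0,1)$.

## 4 The DPSW-Trim Framework

Section 4.1 defines the structure, and Section 4.2 proves its guarantees.

### 4.1 Algorithm Description

We use a noise bound $\tau$, a substream length $B$, a trimming amount $\theta$, and a list capacity $c$:
$$\tau=\Big\lfloor\frac2\varepsilon\ln\frac{2wm}{\eta}\Big\rfloor,\qquad
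B=\begin{cases}1&\text{if }\tau=0\text{ and }\zeta\sqrt w<2,\\ \lceil\sqrt w\rceil&\text{otherwise,}\end{cases}$$
$$\theta=\lfloor\zeta B\rfloor,\qquad c=\min\{B,\lfloor1/\zeta\rfloor\}.$$
The first case arises only when $\varepsilon$ is very large and the whole window fits in the allowed space. In both cases,
$$\frac{\tau w}{B}\le\tau\sqrt w,\qquad 2(B-1)\le\zeta w+2\tau\sqrt w,\qquad \frac{cw}{B}\le\frac{2\sqrt w}{\zeta}.\tag{2}$$
In the first case, the first two left-hand sides vanish and the third equals $w<2\sqrt w/\zeta$. In the second case, $B-1<\sqrt w\le B$, and either $\tau\ge1$ or $\zeta w\ge2\sqrt w$.

**Sketch Construction.** Cut the stream into consecutive substreams of length $B$. Let $x_k(e)$ count the occurrences of $e$ in the $k$-th complete substream. With independent noise $Z_k(e)$ distributed as in (1), define the *trimmed histogram*
$$g_k(e)=\max\{0,\ x_k(e)+Z_k(e)-\tau-\theta\},\qquad e\in[m].$$
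Let $L_k$ be $g_k$ with all but its first $c$ nonzero entries, in the order of $[m]$, set to zero. We store $L_k$ as a list and maintain the sum $D$ of the lists whose substreams lie entirely in the window.

> **Algorithm 1: Update on arrival of $s_t$**
>
> 1. If the substream of the oldest stored list is no longer contained in $W_t$, subtract that list from $D$ and discard it.
> 2. Add $s_t$ to the exact histogram of the current substream.
> 3. If $t=kB$, sample $L_k$, store it, add it to $D$, and clear the exact histogram.

**Query Processing.** A frequency query returns $\widehat f_{e,t}=D(e)$. A heavy-hitter query returns $\widehat{\mathcal H}_{\gamma,t}=\{e: D(e)\ge\gamma w/2\}$.

### 4.2 Theoretical Analysis

We begin with privacy.

**Lemma 4.1.** *The answers of DPSW-Trim to all queries at all times are jointly $\varepsilon$-DP.*

*Proof.* The answers depend on the stream only through the array $x+Z=(x_k(e)+Z_k(e))_{k,e}$. The count arrays of neighboring streams satisfy $\|x-x'\|_1\le2$. By (1), for every integer array $y$,
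$$\frac{\Pr[x+Z=y]}{\Pr[x'+Z=y]}=q^{\|y-x\|_1-\|y-x'\|_1}\le q^{-2}=\exp(\varepsilon).\qquad\square$$

Next, we bound the frequency error. Put $\xi=\frac{8\sqrt w}{\varepsilon}\ln\frac{2wm}{\eta}$, so that $4\tau\sqrt w\le\xi$.

**Lemma 4.2.** *At any time $t$, with probability at least $1-\eta$, all $e\in[m]$ satisfy*
$$0\le f_{e,t}-\widehat f_{e,t}\le2\zeta w+\xi.$$

*Proof.* At most $w/B\le w$ complete substreams lie in $W_t$. By (1), each of their noise variables exceeds $\tau$ in absolute value with probability at most $2q^{\tau+1}\le\eta/(wm)$. So, with probability at least $1-\eta$, none does. For these substreams and all $e$, we then have
$$x_k(e)-\theta-2\tau\ \le\ g_k(e)\ \le\ \max\{0,\ x_k(e)-\theta\}.\tag{3}$$

By the upper bound, $g_k(e)>0$ requires $x_k(e)\ge\theta+1>\zeta B$. The entries of $x_k$ sum to $B$, so at most $c$ items qualify. Hence $L_k=g_k$.

Now sum (3) over these substreams. They cover $W_t$ except for at most $B-1$ positions at each end. By (2),
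$$0\le f_{e,t}-\widehat f_{e,t}\le\frac wB(\theta+2\tau)+2(B-1)\le2\zeta w+4\tau\sqrt w.\qquad\square$$

The same event settles the heavy-hitter queries.

**Lemma 4.3.** *At any time $t$, with probability at least $1-\eta$, for every $\gamma\ge4\zeta$ the set $\widehat{\mathcal H}_{\gamma,t}$ contains all items with $f_{e,t}\ge\gamma w+\xi$ and none with $f_{e,t}<\gamma w/2$.*

*Proof.* On the event of Lemma 4.2, an item of the first kind has $\widehat f_{e,t}\ge(\gamma-2\zeta)w\ge\gamma w/2$. An item of the second kind has $\widehat f_{e,t}\le f_{e,t}<\gamma w/2$. $\square$

We can now state the main theorem.

**Theorem 4.4.** *For all $w,m\ge1$, $\varepsilon>0$, and $\zeta,\eta\in(0,1)$, with $\xi=\frac{8\sqrt w}{\varepsilon}\ln\frac{2wm}{\eta}$:*

1. *DPSW-Trim is $\varepsilon$-DP.*
2. *Its frequencies are $(2\zeta w+\xi,\eta)$-approximate.*
3. *Its heavy hitters are $(\xi,\eta)$-approximate for every $\gamma\ge4\zeta$.*
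4. *On every run, it uses $O(\sqrt w/\zeta)$ space and $O(\log w)$ amortized time per update. Frequency queries take $O(\log w)$ time and heavy-hitter queries take $O(\min\{m,\sqrt w/\zeta\})$ time.*

*In particular, (G1)–(G4) hold for every $\delta\in(0,1)$.*

*Proof.* Parts 1–3 are Lemmas 4.1–4.3.

For part 4, keep the nonzero entries of $D$ and of the current histogram in two balanced search trees. The current histogram has at most $B$ entries. The stored lists, and hence $D$, have at most $cw/B$ entries in total. This gives the space bound by (2). Since $c\le B\le w$, each tree has at most $w$ keys, and a tree operation costs $O(\log w)$. A frequency query is one lookup in $D$, and a heavy-hitter query is one traversal of $D$. Each substream causes $O(B)$ tree operations over its lifetime.

It remains to sample $L_k$ in $O(B)$ time. Scan $[m]$ from left to right, stopping once $c$ nonzero entries have been found. For each of the at most $B$ items present in the substream, draw $Z_k(e)$ directly. The absent items form at most $B+1$ intervals. By (1), their entries are independent and satisfy
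$$\Pr[g_k(e)=v]=p\,(1-q)q^{v-1}\quad(v\ge1),\qquad\text{where } p=\frac{q^{\tau+\theta+1}}{1+q}.$$
Within an interval, the distance to the next nonzero entry is therefore geometric with parameter $p$, and its value is independently geometric with parameter $1-q$. We draw that distance and jump ahead. Each jump either finds an entry or passes the end of the interval, in which case the scan resumes just after the interval. This samples $L_k$ exactly, with at most $c+B+1=O(B)$ jumps.

Finally, $\xi=O(E)$, and each bound in part 4 is within its counterpart in (G4). $\square$

**Comparison with the Proof in [16].** The original argument imports the privacy and accuracy theorem for private count-min sketches [17], which rests on the count-min analysis and the Gaussian mechanism. It also needs the properties of smooth histograms, a budget allocation, two composition rules for concentrated DP, and a conversion to $(\varepsilon,\delta)$-DP. The proof above uses none of these. It also avoids the Misra–Gries sensitivity analysis of [2a] and the hashing and concentration arguments of [11]. Table 1 compares the bounds.

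*Table 1: Stated bounds of [16] and the bounds proved here.*

| | Main theorem of [16] | Theorem 4.4 |
|---|---|---|
| Privacy | $(\varepsilon,\delta)$ | $(\varepsilon,0)$ |
| Frequency error | $O(\zeta w+E)$ | $O(\zeta w+\sqrt w\,\Lambda/\varepsilon)$ |
| Heavy-hitter error | $O(\zeta\sqrt w+E)$ | $O(\sqrt w\,\Lambda/\varepsilon)$ |
| Space | $O(\zeta^{-1}\sqrt w\,\Lambda\log w)$ | $O(\zeta^{-1}\sqrt w)$ |
| Amortized update | $O(\Lambda\log w)$ | $O(\log w)$ |
| Frequency query | $O(\sqrt w\,\Lambda)$ | $O(\log w)$ |
| Heavy-hitter query | $O(m\sqrt w\,\Lambda)$ | $O(\min\{m,\sqrt w/\zeta\})$ |

## 5 Conclusion

The guarantees stated for DPSW-Sketch follow from exact counting within substreams, geometric noise, and trimming. Because noise is added before compression, the privacy proof involves only a plain histogram, and the accuracy proof reduces to inequality (3). Our results are theoretical. An experimental comparison and a finite-precision implementation along the lines of [1, 12] are left for future work.

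## Appendix A: The Original DPSW-Sketch

**The Structure.** Fix a constant $\alpha\in(0,1)$, on which hidden constants may depend. Let $B=\lceil\sqrt w\rceil$ and $\ell=\ln(1/\delta)$, and define $\rho$ by $\varepsilon=\rho+2\sqrt{\rho\ell}$.

In the checkpoint loop of [16, Algorithm 2], the successor of a checkpoint $I_j$ starts at $I_j-1$ and is replaced by each smaller index that is at least $(1-\alpha)I_j$. The checkpoints are thus
$$I_1=B,\qquad I_{j+1}=\min\{I_j-1,\lceil(1-\alpha)I_j\rceil\},\qquad I_J=1.$$

Each substream has one count-min table for all its items, with budget $\rho_1=\rho(2\alpha-\alpha^2)$. For $2\le j\le J$, it has a table for its first $I_j$ items and a table for the corresponding suffix, each with budget $\rho_j=\rho\alpha^{j-2}(1-\alpha)^3/2$. These budgets sum to at most $\rho_1+\rho(1-\alpha)^2=\rho$.

A table has $a$ independently hashed rows of $b$ counters, each counter carrying independent $\mathcal N(0,a/\rho_j)$ noise. We fix the unspecified constants as $a=\lceil\log_2(2wm/\eta)\rceil$ and $b=\lceil6/\zeta\rceil$.

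A query for $e$ selects one completed table from each substream that meets $W_t$. It takes the smallest of the $a$ counters of $e$ in each table and adds the results. At most $\sqrt w+2$ tables are selected, and at most two have $j>1$. Their ranges are disjoint, and their union $R$ differs from $W_t$ in at most $2B$ positions. Heavy hitters are reported at threshold $(\gamma-\zeta)w$.

**The Smallest Budget.** Since $|I_{j+1}-(1-\alpha)I_j|<1$, induction gives $|I_j-(1-\alpha)^{j-1}B|<1/\alpha$. The sequence therefore first falls below $2/\alpha$ when $(1-\alpha)^jB=\Theta(1)$, and it reaches 1 within $2/\alpha$ further steps. Hence $(1-\alpha)^J=\Theta(1/B)$, so $J=O(\log w)$ and
$$\min_j\rho_j=\Theta(\rho_J)=\Theta(\rho B^{-2\kappa}),\qquad \kappa=\frac{\ln\alpha}{2\ln(1-\alpha)}.\tag{4}$$
Here $\kappa\le1$ exactly when $\alpha\ge\alpha_0=(3-\sqrt5)/2\approx0.382$. The error analysis in [16] treats every $\rho_j$ as $\Omega(\rho)$, and (4) is the correction it needs.

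**Proposition A.1.** *Let $\alpha\ge\alpha_0$. Then DPSW-Sketch satisfies (G1) and (G4). At any time $t$, with probability at least $1-\eta$, all items satisfy*
$$|\widehat f_{e,t}-f_{e,t}|\le\zeta w+O\big(\sqrt w+\Lambda\sqrt{w/\rho}\big).\tag{5}$$
*If $\varepsilon=O(\min\{\ell,\Lambda\sqrt\ell\})$, it also satisfies (G2) and (G3).*

*Proof.* For privacy, fix the hash functions and divide each counter by the standard deviation of its noise. Replacing one item affects one substream and changes at most $2a$ counters in each of its tables, each by 1 before scaling. The mean of the scaled array thus moves by a vector of squared length $2\mu\le2\rho$. The log-likelihood ratio has law $\mathcal N(\mu,2\mu)$, so it exceeds $\rho+2\sqrt{\rho\ell}=\varepsilon$ with probability at most $\delta$. Queries read only completed tables, which gives (G1).

For accuracy, we apply the count-min argument [4] once to all of $R$. Let $X_r$ count the positions in $R$ whose item differs from $e$ but collides with it in row $r$ of the selected table. Then $\mathbb E X_r\le3w/b\le\zeta w/2$. By Markov's inequality and independence of the rows,
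$$\Pr[\min_rX_r>\zeta w]\le2^{-a}\le\frac{\eta}{2m}.$$
A sum of minima is at most the minimum of the sums. So the noiseless estimate exceeds the count of $e$ in $R$ by an amount between $0$ and $\min_rX_r$, and that count is within $2B$ of $f_{e,t}$.

With probability at least $1-\eta/2$, each of the at most $ma(\sqrt w+2)$ relevant noise variables is within $O(\sqrt\Lambda)$ standard deviations of zero. A table with index $j$ then adds error $O(\Lambda/\sqrt{\rho_j})$. By (4), the total is $O(\Lambda(\sqrt w+B^\kappa)/\sqrt\rho)$, which proves (5).

The condition on $\varepsilon$ gives $1/\sqrt\rho=(\sqrt{\varepsilon+\ell}+\sqrt\ell)/\varepsilon=O(\sqrt\ell/\varepsilon)$ and $\sqrt w=O(E)$. The error is then at most $\zeta w+O(E)$. This gives (G2), and also (G3) because $\gamma-2\zeta\ge\gamma/2$.

For (G4), there are $O(J\sqrt w)$ live tables of size $ab$. An update touches $O(Ja)$ counters, a frequency query touches $O(a\sqrt w)$, and a heavy-hitter query makes $m$ frequency queries. Each counter's noise is drawn at its first access. $\square$

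**Two Counterexamples.** For DPSW-Sketch, (G2) fails without restrictions of this kind. Fix $m=2$, $\eta=0.1$, and $\delta$, and let $w\to\infty$.

1. *Small $\alpha$.* Let $\alpha<\alpha_0$, so that $\kappa>1$. Take $\varepsilon=1$, $\zeta=w^{-1/2}$, and a stream consisting only of $e$. At a time $t>w$ with $t\equiv1\pmod B$, the only completed table of the current substream has index $J$. The estimate is at most the sum of the selected first-row counters. By (4), this sum is at most $f_{e,t}+2B$ plus a centered Gaussian of standard deviation $\Omega(w^{\kappa/2})$. The error is therefore $\Omega(w^{\kappa/2})$ with probability above $0.15$, whereas (G2) promises $O(\sqrt w\log w)$.

2. *Large $\varepsilon$.* Let $\alpha$ be any constant and take $\varepsilon=w$ and $\zeta=1/w$, so that (G2) promises error $O(1)$. At a time $t\equiv-1\pmod B$, the last $B-1-I_2>\alpha B-2$ items belong to no completed table. Setting all of them to $e$, or none of them, gives the same distribution of estimates but frequencies that differ by $\Omega(\sqrt w)$. On one of these two streams, the error is $\Omega(\sqrt w)$ with probability at least $1/2$.

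Theorem 4.4 attains the promised bounds in both settings.
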